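\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Non-Linear Multi-Teacher Distillation: The Sharp Variance Law for R\'enyi Aggregation}
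\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flouro and Chadwick~\cite{source} show that linear aggregation of teachers with weights $w_k$ and noise variances $\sigma_k^2$ gives a distillation target of variance $v=\sum_k w_k^2\sigma_k^2$, and ask for comparable bounds for non-linear operators. We determine the worst-case variance of the R\'enyi projection, or Augustin mean, of every order $\alpha>0$. The teachers are independent, their noise is measured in a metric adapted to $\alpha$, and the weights and the vocabulary are arbitrary.

The worst case is exactly $v$ for $\alpha\ge1$. As $v\to0$, it is asymptotic to $v/(2\alpha-1)^2$ for $1/2<\alpha<1$ and to $\frac v4(\log\frac1v/\log\log\frac1v)^2$ for $\alpha=1/2$. For $\alpha<1/2$ it has order $v^{1-1/r}$, where $r>2$ solves $\max_{0\le t\le1}(t-t^{r-1})/(1+t^r)=\sqrt{\alpha/(1-\alpha)}$. With $K$ equal weights, the rate $1/K$ holds at every order. We also prove vocabulary-free bounds under entropic regularization, and show that pairwise independence is insufficient whenever $\alpha\ne1$.
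\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Variance Reduction, R\'enyi Divergence, Augustin Mean, Opinion Pooling
\end{IEEEkeywords}

\subsection*{Why a Non-Linear Variance Law Is Needed}
In a mixture, a teacher of weight $\delta$ moves at most $\delta$ of the target's mass. In a projection, that teacher also changes the contributions of the other teachers, and these changes propagate. A local expansion with constants depending on the smallest token probability says little about this effect in a language model. A useful guarantee must hold uniformly over vocabularies and up to the boundary of the simplex.

\section{Introduction}

Multi-teacher distillation trains a student on an aggregate $q$ of teacher distributions $p_1,\dots,p_K$. The Ensemble Variance Reduction theorem of~\cite[Theorem IV.2]{source} states that, for uncorrelated errors and linear aggregation,
\begin{equation}\label{eq:source}
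\Var q(i)=\sum_k w_k^2\Var p_k(i).
\end{equation}
That paper also proposes operators based on R\'enyi divergences, geometric means and entropy penalties. They violate its linearity hypothesis, Assumption~L, and their variance is left as an open problem~\cite[Remark IV.4]{source}.

The question studied here is: \emph{For which of these operators does the $\sum_k w_k^2$ law hold, and what replaces it for the others?}

\subsection{Motivation: Three Obstacles}

\begin{enumerate}
\item \emph{Implicit Targets:} A R\'enyi projection is defined by a fixed-point equation and has no closed form in general.
\item \emph{Small Probabilities:} The derivatives of the objective are unbounded near the boundary of the simplex.
\item \emph{Amplification:} At low orders, a disturbance can grow as it passes from light teachers to heavy ones.
\end{enumerate}

\subsection{Related Work}

Storkey, Zhu and Hu~\cite{storkey} use R\'enyi projections to aggregate predictors. In information theory the same object is the Augustin mean, whose existence and fixed-point characterization we take from Nakibo\u{g}lu~\cite{nakiboglu}. For other non-linear ensembles, Gupta et al.~\cite{gupta} study the Bregman variance of dual averages, and Razafindralambo et al.~\cite{raza} identify the power means that always improve log-likelihood.

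The closest statistical results concern barycenters in metric spaces. Le Gouic et al.~\cite{legouic} prove dimension-free rates under curvature conditions. Sch\"otz~\cite{schoetz} obtains bounds of the form $\sum_k w_k^2\sigma_k^2$ for independent observations in Hadamard spaces, and under a radius restriction in positively curved spaces. These theorems concern powers of a geodesic distance and do not cover R\'enyi projections.

The closest analytic results concern computation. Chu, Tseng and Li~\cite{chu} compute the Augustin mean by an iteration with contraction factor $|1-1/\alpha|$ for $\alpha>1/2$, and show that it can fail for $\alpha\le1/2$. They also identify the mean with the equilibrium prices of a Fisher market with CES utilities. The same threshold appears in the price dynamics of Cheung, Cole and Rastogi~\cite{ccr}. Orders $\alpha\ge1$ correspond to gross substitutes, where the small influence of a small buyer is a known principle; see Cole and Tao~\cite{coletao}. Our upper bound for $\alpha>1/2$ is a linearized form of these contraction ideas. To our knowledge, the variance law, its matching lower bounds and the estimates for $\alpha\le1/2$ are new.

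\subsection{Approach}

We interpolate between two ensembles and differentiate the target. The derivative solves a linear equation involving two conditional expectations. Its solution is bounded for $\alpha>1/2$, has all exponential moments for $\alpha=1/2$, and lies in weak $L^r$ for $\alpha<1/2$. One explicit chain of teachers shows that all three estimates give the correct variance.

\subsection{Contributions}

\begin{enumerate}
\item The worst-case variance of R\'enyi aggregation at every order, with its leading constant for $\alpha\ge1/2$ (Theorem~\ref{thm:main}, the main result)
\item Matching bounds on the influence of one teacher (Theorems~\ref{thm:stability} and~\ref{thm:lower})
\item The rate $1/K$ for equal weights at every order (Theorem~\ref{thm:equal})
\item Variance bounds under entropic regularization (Theorem~\ref{thm:entropic})
\item Counterexamples showing why the hypotheses of \eqref{eq:source} must change (Proposition~\ref{prop:necessary})
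\end{enumerate}

\section{Framework for Non-Linear Aggregation}

\subsection{Setup and Notation}

Let $\V$ be a finite vocabulary. Teacher $k$ has a deterministic weight $w_k>0$, with $\sum_k w_k=1$. Its distribution on $\V$ after temperature scaling is $p_k$, and zero probabilities are allowed. We write $\TV(p,p')=\frac12\|p-p'\|_1$, $\osc h=\max h-\min h$, and $\Ent$ for Shannon entropy. The R\'enyi divergence is
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_i p(i)^\alpha q(i)^{1-\alpha},
\]
with $D_1=\KL$.

\begin{definition}[R\'enyi Aggregation]
For $\alpha>0$ and $\beta\ge0$, the aggregate $q$ is the distribution minimizing
\begin{equation}\label{eq:objective}
\sum_k w_kD_\alpha(p_k\|q)-\beta\Ent(q).
\end{equation}
We call it the \emph{R\'enyi projection} when $\beta=0$.
\end{definition}

\textit{Justification:} The operators in~\cite{source} are described without formulas, as minimizers of a weighted divergence with an optional entropy penalty. Equation~\eqref{eq:objective} is the direct reading, and $(\alpha,\beta)=(1,0)$ gives the mixture. For $0<\alpha<1$ the opposite orientation is also covered, since $D_\alpha(q\|p)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(p\|q)$. We work from \eqref{eq:objective} alone and do not assume the axioms of~\cite{source}.

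Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line. We put
\[
\kappa=\frac{1-\alpha}{\alpha},\qquad L_\alpha=\frac1{\min(1,2\alpha-1)}\quad(\alpha>\tfrac12),
\]
and $\psi(x)=\log(1/x)/\log\log(1/x)$ for small $x>0$.

\subsection{Teacher Noise}

For a vector $s$ that is positive on the support of $p$, the \emph{tilt} $\tau(p,s)$ is the distribution on that support proportional to $p^\alpha s^{1-\alpha}$. Define the metric
\[
\rho(p,p')=\sup_{s>0}\TV\big(\tau(p,s),\tau(p',s)\big)\le1 .
\]

\begin{definition}[Noise Level]
For a random teacher $p_k$, let $\sigma_k^2$ be the supremum of $\Var g(p_k)$ over functions $g$ that are $1$-Lipschitz for $\rho$. The \emph{noise level} of the ensemble is $\sum_k w_k^2\sigma_k^2$.
\end{definition}

\textit{Justification:} This is the spread constant of Alon, Boppana and Spencer~\cite{abs}. If $p_k'$ is an independent copy of $p_k$, then
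\begin{equation}\label{eq:sigma}
\sigma_k^2\le\min\big\{\tfrac14,\ \tfrac12\E\rho(p_k,p_k')^2\big\}.
\end{equation}
For $\alpha=1$ we have $\rho=\TV$. If we also merge all tokens other than $i$, which commutes with mixing, the noise level is exactly the right side of \eqref{eq:source}. For every $\alpha$, if $p$ and $p'$ have the same support, then
\begin{equation}\label{eq:logit}
\rho(p,p')\le\tfrac\alpha4\osc\log(p'/p).
\end{equation}
Indeed, along the exponential path between the two tilts, the derivative of the probability of an event is the covariance of its indicator with $\alpha\log(p'/p)$. Thus a teacher with logits $z_k$ and temperature $T_k$ has $\sigma_k^2\le\alpha^2\E[\osc(z_k-z_k')^2]/(32T_k^2)$. By \eqref{eq:logit}, $\rho$-Lipschitz functions are continuous on each open face of the simplex, and hence measurable.

\subsection{The Critical Exponent}

For $r\ge2$ let
\[
M_r=\max_{0\le t\le1}\frac{t-t^{r-1}}{1+t^r}.
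\]
This constant is known from the study of the numerical index of $L^r$ spaces~\cite{mmp}. For each $t\in(0,1)$ the quotient increases strictly with $r$ and tends to $t$. So $M_r$ increases continuously and strictly from $M_2=0$ to the limit $1$.

\begin{definition}[Critical Exponent]
For $\alpha<1$ put $m=\kappa^{-1/2}=\sqrt{\alpha/(1-\alpha)}$. For $\alpha<1/2$, let $r=r(\alpha)>2$ be the unique solution of $M_r=m$.
\end{definition}

\begin{example}[Two Explicit Values]\label{ex:values}
With $x=1/t-t$, the quotient is $x/(x^2+2)$ for $r=4$ and $x/(x^2+1)$ for $r=6$. Hence $r(1/9)=4$ and $r(1/5)=6$.
\end{example}

\section{Existence and Stability Theorems}

\subsection{The Fixed-Point Equation}

\begin{lemma}[Existence and Continuity]\label{lem:exist}
The minimizer of \eqref{eq:objective} is unique. It depends continuously on the teachers and weights, even when some weights tend to zero.

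For $\beta=0$, it is the only distribution whose support is the union of the teachers' supports and which satisfies
\begin{equation}\label{eq:fixed}
q=\sum_k w_k\tau(p_k,q).
\end{equation}
For $\beta>0$, it is the only positive distribution such that, for some $\zeta\in\R$,
\begin{equation}\label{eq:fixedbeta}
q\,(\beta\log q+\zeta)=\sum_k w_k\tau(p_k,q).
\end{equation}
\end{lemma}

\begin{proof}
For $\beta=0$, existence, uniqueness and the characterization are~\cite[Lemma 13]{nakiboglu}. The divergence $D_\alpha$ is non-negative, jointly lower semicontinuous, and convex in its second argument~\cite[Theorems 12 and 15]{veh}. So for $\beta>0$ there is a unique minimizer, by strict concavity of the entropy.

Mixing $q$ with a fraction $\varepsilon$ of the uniform distribution raises each divergence by at most $-\log(1-\varepsilon)$. If $q$ has a zero, it raises the entropy by order $\varepsilon\log(1/\varepsilon)$. The minimizer for $\beta>0$ is therefore positive. Equation~\eqref{eq:fixedbeta} is its Lagrange condition, which is sufficient by convexity.

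Now take convergent data and a limit point of their minimizers. The objective is jointly lower semicontinuous (with $0\cdot\infty=0$), and it is continuous in the data at each positive $q$. So the limit point is at least as good as every positive competitor. By the mixing bound it is at least as good as every competitor. Uniqueness gives continuity.
\end{proof}

\subsection{The Influence Equation}

Fix two deterministic ensembles $(p_k)$ and $(p_k')$ with the same weights, and put
\[
d=\sum_k w_k\rho(p_k,p_k').
\]
For $0<s<1$, form the ensemble of $2K$ teachers in which $p_k$ has weight $(1-s)w_k$ and $p_k'$ has weight $sw_k$. Call these weights $\tilde w_j$ and the aggregate $q_s$. When $\beta=0$, discard the tokens outside all supports, so that $q_s>0$.

Let $\tau_j$ be the tilt of teacher $j$ by $q_s$. Let $(J,I)$ be a random pair with law $\tilde w_j\tau_j(i)$, and let $\bar q$ be the law of $I$. For $\beta=0$ we have $\bar q=q_s$. The signed measure
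\[
\nu=\sum_k w_k\big(\tau(p_k',q_s)-\tau(p_k,q_s)\big)
\]
has positive and negative parts satisfying
\begin{equation}\label{eq:nu}
\nu_\pm(\V)\le d,\qquad \nu_+\le\frac{\bar q}{s},\qquad \nu_-\le\frac{\bar q}{1-s}.
\end{equation}
For $y:\V\to\R$ write $Y=y(I)$ and $X=\E[Y\mid J]$.

\begin{lemma}[Linearization]\label{lem:linear}
The path $q_s$ is smooth on $(0,1)$. For each $s$ and each $f:\V\to[-\frac12,\frac12]$, there are $y:\V\to\R$ and $\gamma\in\R$ such that $\frac{d}{ds}\langle f,q_s\rangle=\langle y,\nu\rangle$ and
\begin{multline}\label{eq:influence}
\bar q(i)\big(\alpha y(i)+(1-\alpha)\E[X\mid I=i]\big)\\
=q_s(i)\big(f(i)-\gamma-\beta y(i)\big)
\end{multline}
for all $i$. The left side is read as zero when $\bar q(i)=0$. If $\beta=0$, then $\gamma=0$. If $\beta>0$, then $|f-\gamma|\le R_\beta:=1+1/(4\sqrt\beta)$.
\end{lemma}

\begin{proof}
Write $q=q_s=e^\theta$. The Jacobian of $\tau_j$ in $\theta$ is $(1-\alpha)(\diag\tau_j-\tau_j\tau_j^\top)$. At a solution of \eqref{eq:fixed} or \eqref{eq:fixedbeta}, the difference of the two sides therefore has Jacobian
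\[
H=\alpha\diag\bar q+(1-\alpha)\sum_j\tilde w_j\tau_j\tau_j^\top+\beta\diag q .
\]
This matrix is positive definite, because
\begin{equation}\label{eq:form}
y^\top Hy=\E X^2+\alpha\E(Y-X)^2+\beta\langle q,y^2\rangle .
\end{equation}

Let $\beta=0$. Every positive solution of \eqref{eq:fixed} has total mass one. The implicit function theorem and Lemma~\ref{lem:exist} give smoothness and $H\dot\theta=\nu$. Take $y=H^{-1}(qf)$. Then $\langle f,\dot q\rangle=y^\top H\dot\theta=\langle y,\nu\rangle$.

Let $\beta>0$. Add the unknown $\zeta$ and the equation $\sum_iq(i)=1$. The Jacobian $\left(\begin{smallmatrix}H&q\\q^\top&0\end{smallmatrix}\right)$ is invertible. We obtain smoothness, $H\dot\theta+\dot\zeta q=\nu$ and $\langle q,\dot\theta\rangle=0$. Solve $Hy+\gamma q=qf$ with $\langle q,y\rangle=0$. Again $\langle f,\dot q\rangle=y^\top H\dot\theta=\langle y,\nu\rangle$.

Summing \eqref{eq:influence} over $i$ gives $\gamma=\langle q,f\rangle-\E Y$. Since $y^\top Hy=\langle q,fy\rangle$, equation~\eqref{eq:form} yields
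\[
(\E Y)^2\le\E X^2\le\tfrac12\langle q,y^2\rangle^{1/2}-\beta\langle q,y^2\rangle\le\frac1{16\beta}.
\]
This gives the bound on $|f-\gamma|$.
\end{proof}

\begin{lemma}[Three Integrability Regimes]\label{lem:tails}
The function $y$ of Lemma~\ref{lem:linear} satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\beta=0$ and $\alpha>1/2$, then $\|y\|_\infty\le L_\alpha/2$. If $\beta>0$ and $\alpha\ge1/2$, then $\|y\|_\infty\le R_\beta/\beta$.
\item[(b)] If $\beta=0$ and $\alpha=1/2$, then $\log\E e^{\lambda|Y|}\le8\lambda e^{\lambda/2}$ for all $\lambda\ge1$.
\item[(c)] If $\beta\ge0$ and $\alpha<1/2$, then $\PP(|Y|\ge x)\le Cx^{-r}$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Evaluate \eqref{eq:influence} at a token maximizing $|y|$, and multiply by the sign of $y(i)$. The left side is then at least $\bar q(i)(\alpha-|1-\alpha|)\|y\|_\infty$. Since $\alpha-|1-\alpha|=\min(1,2\alpha-1)\ge0$, both claims follow.

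(b) Here $Y+\E[X\mid I]=2f(I)$. Put $G=e^{\lambda/2}$ and $\phi(x)=\sgn(x)e^{\lambda|x|}$, with $\sgn0=1$. Define
\[
\Psi=G\phi(X)(X-Y)+\phi(Y)\big(X+Y-2f(I)\big).
\]
Conditioning the first term on $J$ and the second on $I$ gives $\E\Psi=0$. Let $a=|X|$, $b=|Y|$ and $x=b-a$. If the signs of $X$ and $Y$ agree, then
\[
e^{-\lambda b}\Psi\ge-Gxe^{-\lambda x}+b-1\ge b-1-G .
\]
If they differ, then
\[
e^{-\lambda b}\Psi\ge G(a+b)e^{-\lambda x}+x-1 .
\]
The last expression is at least $2b-1$ for $x<0$, at least $b/(eG)-1$ for $0\le x\le1+1/\lambda$, and at least $1/\lambda$ for larger $x$.

Hence $e^{-\lambda b}\Psi\ge-(1+G)$ always, and $e^{-\lambda b}\Psi\ge1/\lambda$ when $b\ge6G$. From $\E\Psi=0$ we conclude that
\[
\E e^{\lambda|Y|}\le\big(1+\lambda(1+G)\big)e^{6G\lambda}\le e^{8G\lambda}.
\]

(c) Fix $\lambda>0$. Let $\tilde X=X/m$, $a(x)=\min(|x|,\lambda)^{r-2}$ and $\phi(x)=xa(x)$. Define
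\[
\Phi=\phi(\tilde X)(m\tilde X-Y)+\phi(Y)(mY+\tilde X).
\]
The first term has mean zero. Since $m^{-2}=\kappa$, equation~\eqref{eq:influence} gives
\begin{equation}\label{eq:EPhi}
\E\Phi=\frac m\alpha\big\langle q_s,\ (f-\gamma-\beta y)\phi(y)\big\rangle .
\end{equation}

We next bound $\Phi$ from below pointwise. Let $Z$ and $tZ$ be the larger and the smaller of $|\tilde X|$ and $|Y|$. If $Z=0$ then $\Phi=0$. Otherwise put $b=a(tZ)/a(Z)\in[t^{r-2},1]$. Expanding $\Phi$ gives
\[
\Phi\ge a(Z)Z^2\big[m(1+bt^2)-t(1-b)\big].
\]
The bracket is non-decreasing in $b$. It is therefore at least $m(1+t^r)-(t-t^{r-1})$, which is non-negative because $M_r=m$. So $\Phi\ge0$.

Suppose now that $Z\ge x:=2\lambda/m$, and note that $x>\lambda$. If $t\le m/2$, the bracket is at least $m/2$. If $t>m/2$, then $tZ>\lambda$, so $b=1$ and the bracket is at least $m$. Consequently
\begin{equation}\label{eq:weak}
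(m/2)^{r-1}x^r\,\PP(|Y|\ge x)\le\E\Phi .
\end{equation}

For $\beta>0$, tokens with $|y|>R_\beta/\beta$ contribute negatively to \eqref{eq:EPhi}. As $|\phi(y)|\le|y|^{r-1}$, we get $\E\Phi\le C$ uniformly in $\lambda$, which proves the claim.

For $\beta=0$, let $W^r=\sup_{x>0}x^r\PP(|Y|\ge x)$. This is finite because $\V$ is finite. Integrating the tail bound $\min(1,W^r/x^r)$ gives $\E|Y|^{r-1}\le rW^{r-1}$. Now \eqref{eq:EPhi} and \eqref{eq:weak} give $W^r\le CW^{r-1}$, so $W\le C$.
\end{proof}

\begin{remark}[Role of the Truncation]
Without truncation, $\Phi$ vanishes along the rays on which $M_r$ is attained. Truncation makes $\Phi$ strictly positive at large values. This is why the critical exponent is reached with no logarithmic loss.
\end{remark}

\subsection{Stability of the Aggregate}

\begin{theorem}[Vocabulary-Free Stability]\label{thm:stability}
Let $q$ and $q'$ be the aggregates of $(p_k)$ and $(p_k')$, and let $d=\sum_kw_k\rho(p_k,p_k')$.
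\begin{enumerate}
\item[(a)] If $\beta=0$ and $\alpha>1/2$, then $\TV(q,q')\le L_\alpha d$. If $\beta>0$ and $\alpha\ge1/2$, then $\TV(q,q')\le2R_\beta d/\beta$.
\item[(b)] If $\beta=0$ and $\alpha=1/2$, then $\TV(q,q')\le\Lambda(\varepsilon)d+2\varepsilon$ for all small $\varepsilon>0$. Here $\Lambda$ is a universal function with $\Lambda(\varepsilon)\sim\psi(\varepsilon)$ as $\varepsilon\to0$.
\item[(c)] If $\beta\ge0$ and $\alpha<1/2$, then $\TV(q,q')\le Cd^{1-1/r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f=1_A-\frac12$, where $A$ attains the total variation. By Lemmas~\ref{lem:exist} and~\ref{lem:linear},
\[
\TV(q,q')\le\int_0^1\langle|y|,\nu_++\nu_-\rangle\,ds .
\]
Part (a) follows from \eqref{eq:nu} and Lemma~\ref{lem:tails}(a). For the other parts we estimate the term with $\nu_+$. The term with $\nu_-$ obeys the same bound with $1-s$ in place of $s$.

For (b), let $h=\nu_+(\V)\le d$, assume $h>0$, and put $\ell=\log(1/\varepsilon)$. Jensen's inequality for $\nu_+/h$ and \eqref{eq:nu} give
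\begin{align*}
\langle|y|,\nu_+\rangle&\le\frac h\lambda\log\frac{\E e^{\lambda|Y|}}{sh}\\
&\le\frac d\lambda\Big(8\lambda e^{\lambda/2}+\log\frac1s+\ell\Big)+\varepsilon,
\end{align*}
where we used $h\log(\varepsilon/h)\le\varepsilon$. Integration proves the bound with $\Lambda=16e^{\lambda/2}+2(1+\ell)/\lambda$. The choice $\lambda=2\log(\ell/\log^2\ell)$ gives $\Lambda\sim\ell/\log\ell$.

For (c), Lemma~\ref{lem:tails}(c) and \eqref{eq:nu} give
\[
\langle|y|,\nu_+\rangle\le\int_0^\infty\min\Big(d,\frac{C}{sx^r}\Big)dx\le Cs^{-1/r}d^{1-1/r}.
\]
This is integrable in $s$.
\end{proof}

\section{Extremal Ensembles}

In this section $\beta=0$. We construct two exact solutions of \eqref{eq:fixed} on a path of tokens. Their ratio is prescribed first, and the teachers are then chosen to fit it.

\begin{lemma}[Chain Construction]\label{lem:chain}
Let $0<\alpha<1$, $n\ge1$, $0<\varepsilon\le1$ and $\mu>\max(1,m)$. Put
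\[
\lambda=\frac{m+1/\mu}{\mu-m},\qquad g=\frac1{\lambda\mu},\qquad F=\exp\Big(\frac{C\varepsilon\mu}{\mu-1}\Big),
\]
and assume $\lambda<1$. For suitable constants $c$ and $C$, and every
\[
0<\delta\le\delta_n:=\frac{c\,\varepsilon(1-\lambda)\lambda^{2n}}{F\mu},
\]
there are two ensembles that differ only in one teacher of weight $\delta$ and satisfy
\begin{equation}\label{eq:gain}
\frac{\TV(q,q')}{\delta}\ge\frac{1}{F\alpha}\cdot\frac{m\mu}{1+m\mu}\sum_{j=0}^{n-1}g^{2j}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x\approx y$ when $|\log(x/y)|\le C\varepsilon\mu/(\mu-1)$, and $\lesssim$, $\gtrsim$ for the one-sided versions. Tilts are invariant under scaling of $q$, so we may use unnormalized weights in \eqref{eq:fixed} until the last step.

\emph{Step 1: Multipliers.} Put $z_l=\varepsilon\mu^{l-2n}$ for $1\le l\le2n$, and $z_0=z_1/m$. For $0\le i\le n$ and $1\le j\le n$, define
\[
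\log b_i=(-1)^{n-i}z_{2i},\qquad \log a_j=-(-1)^{n-j}\frac{z_{2j-1}}m .
\]
Then $a_1=b_0$ and $a_n<b_n$.

\emph{Step 2: Masses.} Define $\pi_0,\dots,\pi_{2n-1}$ by $\pi_1=1$ and
\begin{align}
\pi_{2j-2}(a_jb_{j-1}^\kappa-1)+\pi_{2j-1}(a_jb_j^\kappa-1)&=0,\label{eq:teacher}\\
\pi_{2i-1}(a_i/b_i-1)+\pi_{2i}(a_{i+1}/b_i-1)&=0,\label{eq:token}
\end{align}
for $1\le j\le n$ and $1\le i<n$. Taking $l=2j-1$ or $l=2i$, both equations have the form
\[
\pi_{l-1}(e^{-\omega_lA_l}-1)+\pi_l(e^{\omega_lB_l}-1)=0 .
\]
Here $A_l=z_{l-1}+mz_l$ and $B_l=z_{l+1}-mz_l$ are positive, $\omega_{2j-1}=(-1)^{n-j}\kappa$, and $\omega_{2i}=(-1)^{n-i}/m$.

The two parentheses have opposite signs, so all $\pi_l$ are positive. By the mean value theorem, $\log(\pi_l/\pi_{l-1})$ differs from $\log(A_l/B_l)$ by at most $|\omega_l|(z_{l-1}+z_{l+1})$. These errors sum to at most $C\varepsilon\mu/(\mu-1)$. Also $A_l/B_l=\lambda$ for $l\ge2$, and $A_1/B_1\ge1/\mu$. Thus
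\[
\pi_l\approx\lambda^{l-1}\quad(1\le l<2n),\qquad \pi_0\lesssim\mu .
\]

\emph{Step 3: Two fixed points.} On the tokens $0,\dots,n$, set $Q(i)=\pi_{2i-1}+\pi_{2i}$, with $\pi_{-1}=\pi_{2n}=0$. Give teacher $j$ the weight $W_j=\pi_{2j-2}+\pi_{2j-1}$. Choose its distribution $p_j$ on $\{j-1,j\}$ so that
\[
W_j\tau(p_j,Q)=(\pi_{2j-2},\pi_{2j-1}).
\]
Then $Q$ solves \eqref{eq:fixed}. Now let $Q'(i)=Q(i)b_i^{1/\alpha}$. By \eqref{eq:teacher},
\[
W_j\tau(p_j,Q')=a_j\,(\pi_{2j-2}b_{j-1}^\kappa,\ \pi_{2j-1}b_j^\kappa).
\]
By \eqref{eq:token}, $a_1=b_0$ and $1+\kappa=1/\alpha$, these vectors sum to $Q'(i)$ at every token $i<n$. At token $n$ they fall short by
\[
\eta=\pi_{2n-1}b_n^\kappa(b_n-a_n)\approx\lambda^{2n-2}\varepsilon\Big(1+\frac1{m\mu}\Big).
\]
So $Q'$ solves \eqref{eq:fixed} once we add a teacher of weight $\eta$ concentrated on token $n$. For $1\le i\le n$ we have $|Q'(i)-Q(i)|\gtrsim\lambda^{2i-2}z_{2i}/\alpha$. Summing over $i$ shows that $\|Q'-Q\|_1/\eta$ is at least the right side of \eqref{eq:gain}.

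\emph{Step 4: Normalization.} Take two disjoint copies of the chain. In the first ensemble the extra teacher is concentrated on the last token of the first copy. In the second ensemble it is concentrated on the last token of the second copy. Multiply all weights by $\delta/\eta$.

The total weight is now $\delta(2\sum_l\pi_l+\eta)/\eta$. Since $\sum_l\pi_l\lesssim2\mu/(1-\lambda)$ and $\eta\lesssim1+1/m$, it is at most one when $\delta\le\delta_n$. Give any remaining weight to a teacher concentrated on a new token. By Lemma~\ref{lem:exist}, the aggregates on the two chains are $\frac\delta\eta(Q',Q)$ and $\frac\delta\eta(Q,Q')$. Their total variation distance is $\frac\delta\eta\|Q'-Q\|_1$.
\end{proof}

\begin{theorem}[Influence of One Teacher]\label{thm:lower}
Let $\Delta_\alpha(\delta)$ be the supremum of $\TV(q,q')$ over R\'enyi projections of ensembles that differ only in one teacher of weight $\delta$. Then $\Delta_\alpha(\delta)\ge\delta$ for all $\alpha$, with equality for $\alpha\ge1$. As $\delta\to0$,
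\begin{align*}
\Delta_\alpha(\delta)&\sim\delta/(2\alpha-1)&&(1/2<\alpha<1),\\
\Delta_\alpha(\delta)&\sim\delta\,\psi(\delta)&&(\alpha=1/2),\\
\Delta_\alpha(\delta)&\asymp\delta^{1-1/r}&&(0<\alpha<1/2).
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:stability}, with $d\le\delta$ and $\varepsilon=\delta$. If every teacher is a point mass, \eqref{eq:fixed} gives the mixture, so $\Delta_\alpha(\delta)\ge\delta$. The remaining lower bounds come from Lemma~\ref{lem:chain}.

For $1/2<\alpha<1$, take $n$ large, then $\mu$ large and $\varepsilon$ small. As $\mu\to\infty$ we have $\lambda\to0$ and $g^2\to\kappa<1$. So the right side of \eqref{eq:gain} can be made arbitrarily close to $1/(\alpha(1-\kappa))=1/(2\alpha-1)$. The resulting bound holds for all sufficiently small $\delta$.

For $\alpha=1/2$, take $\mu=n\log n$ and $\varepsilon=1/n$. Then $g=(\mu-1)/(\mu+1)$, $g^{2n}\to1$ and $F\to1$. The right side of \eqref{eq:gain} is $(2-o(1))n$, while $\log(1/\delta_n)\sim2n\log n$. For any fixed $h\in(0,1)$, the choice $n=\lfloor h\psi(\delta)/2\rfloor$ is therefore admissible for small $\delta$. Let $h\to1$.

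For $\alpha<1/2$, let $t\in(0,1)$ attain $M_r=m$. Take $\mu=t^{1-r}$ and $\varepsilon=1$. The identity $t-t^{r-1}=m(1+t^r)$ gives $\lambda=t^r$ and $g=1/t$. Hence $\delta_n=ct^{2nr}$, and the right side of \eqref{eq:gain} is at least $ct^{-2n}$. For the largest $n$ with $\delta_n\ge\delta$, this is at least $c\delta^{-1/r}$.
\end{proof}

\begin{remark}[Small Vocabularies Suffice]
These constructions use only $O(\log(1/\delta))$ tokens. By continuity, their teachers can be made strictly positive with an arbitrarily small loss.
\end{remark}

\section{Variance Guarantees (Without Assumption L)}

We use the Efron--Stein inequality~\cite[Section 3.1]{blm} in the following form. Let $Z$ be a square-integrable function of independent variables, and let $\Var_k$ denote variance in the $k$th variable alone. If $Z_k$ does not depend on that variable, then
\begin{equation}\label{eq:ES}
\Var Z\le\sum_k\E\Var_kZ\le\sum_k\E(Z-Z_k)^2 .
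\end{equation}

\subsection{The Sharp Variance Law}

\begin{definition}[Worst-Case Variance]
For $0<v\le1/4$, let $\Theta_\alpha(v)$ be the supremum of $\Var q(A)$, where $q$ is the R\'enyi projection of order $\alpha$. The supremum runs over all finite vocabularies, all events $A\subseteq\V$, and all weighted ensembles of independent teachers with $\sum_kw_k^2\sigma_k^2\le v$.
\end{definition}

\begin{theorem}[Non-Linear Ensemble Variance Reduction]\label{thm:main}
The worst-case variance has four regimes.
\begin{enumerate}
\item[(i)] If $\alpha\ge1$, then $\Theta_\alpha(v)=v$.
\item[(ii)] If $1/2<\alpha<1$, then
\[
\Theta_\alpha(v)\le\frac{v}{(2\alpha-1)^2},
\]
and the ratio of the two sides tends to one as $v\to0$.
\item[(iii)] If $\alpha=1/2$, then as $v\to0$,
\[
\Theta_{1/2}(v)\sim\frac v4\left(\frac{\log(1/v)}{\log\log(1/v)}\right)^2 .
\]
\item[(iv)] If $0<\alpha<1/2$, then
\[
c\,v^{1-1/r(\alpha)}\le\Theta_\alpha(v)\le C\,v^{1-1/r(\alpha)} .
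\]
\end{enumerate}
All four statements remain true if the supremum is restricted to ensembles with $\sum_kw_k^2\le4v$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Regard $Z=q(A)$ as a function of $\mathbf p=(p_1,\dots,p_K)$. Suppose that
\[
|Z(\mathbf p)-Z(\mathbf p')|\le\Lambda\,d(\mathbf p,\mathbf p')+h
\]
for all $\mathbf p,\mathbf p'$. We use the standard Lipschitz envelope~\cite{mcshane},
\[
\tilde Z(\mathbf p)=\inf_{\mathbf p'}\big\{Z(\mathbf p')+\Lambda\,d(\mathbf p,\mathbf p')\big\}.
\]
It satisfies $0\le Z-\tilde Z\le h$ and is $\Lambda w_k$-Lipschitz in $p_k$ for $\rho$. It is measurable by \eqref{eq:logit}. Inequality~\eqref{eq:ES} gives $\Var\tilde Z\le\Lambda^2v$, and hence
\begin{equation}\label{eq:transfer}
\sqrt{\Var Z}\le\Lambda\sqrt v+h/2 .
\end{equation}

For (i) and (ii), apply Theorem~\ref{thm:stability}(a), with $h=0$. For (iii), apply Theorem~\ref{thm:stability}(b) with $\varepsilon=\sqrt v$, and note that $\psi(\sqrt v)\sim\psi(v)/2$. For (iv), apply Theorem~\ref{thm:stability}(c) and the inequality $d^{1-1/r}\le\varepsilon^{-1/r}d+\varepsilon^{1-1/r}$, again with $\varepsilon=\sqrt v$.

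\emph{Lower bounds.} Let $\delta<2\sqrt v$, and take two ensembles differing only in one teacher of weight $\delta$. Let that teacher take its two values with equal probability. Split each other teacher into identical deterministic copies, finely enough that $\sum_kw_k^2\le4v$. This leaves the aggregates unchanged, and the noise level is at most $v$ by \eqref{eq:sigma}.

An event attaining $\TV(q,q')$ has variance $\TV(q,q')^2/4$. Both suprema in the theorem are therefore at least $\Delta_\alpha(\delta)^2/4$. Apply Theorem~\ref{thm:lower} and let $\delta/(2\sqrt v)\to1$. In (iv), values of $v$ bounded away from zero are covered by $\Delta_\alpha(\delta)\ge\delta$.
\end{proof}

\begin{remark}[The Threshold]
A bound $\Var q(A)\le C\sum_kw_k^2$ holds for all independent ensembles if and only if $\alpha>1/2$. By Example~\ref{ex:values}, the correct order is $(\sum_kw_k^2)^{5/6}$ at $\alpha=1/5$ and $(\sum_kw_k^2)^{3/4}$ at $\alpha=1/9$. The exponent tends to $1/2$ as $\alpha\to0$. The teachers need not have a common law or a common mean.
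\end{remark}

\subsection{Entropic Regularization}

\begin{theorem}[Variance Under an Entropy Penalty]\label{thm:entropic}
Let $\beta>0$, and let the teachers be independent with noise level at most $v$. For every event $A$,
\[
\Var q(A)\le\begin{cases}(2R_\beta/\beta)^2\,v,&\alpha\ge1/2,\\ C\,v^{1-1/r(\alpha)},&\alpha<1/2.\end{cases}
\]
\end{theorem}

\begin{proof}
Insert Theorem~\ref{thm:stability}(a) and (c) into \eqref{eq:transfer}, with the same choices as in the preceding proof.
\end{proof}

\begin{remark}[Effect of the Penalty]
Any fixed positive penalty removes the logarithmic factor at $\alpha=1/2$. We do not claim that Theorem~\ref{thm:entropic} is sharp.
\end{remark}

\subsection{Equal Weights}

With equal weights the chain can still amplify one teacher. The next proof shows that the leave-one-out perturbations are almost orthogonal, so that few teachers can be strongly amplified toward the same event.

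\begin{theorem}[The Rate $1/K$ at Every Order]\label{thm:equal}
Let $\alpha>0$ and $\beta=0$. For independent teachers with $w_k=1/K$, every event satisfies $\Var q(A)\le C/K$. The order $1/K$ is optimal.
\end{theorem}

\begin{proof}
Independent fair point masses on two tokens give variance $1/(4K)$. For the upper bound, Theorem~\ref{thm:main} lets us assume $\alpha\le1/2$, so $\kappa\ge1$. We may also assume $K\ge2$.

Fix the teachers. Let $Q=Kq$, restricted to its support, and let $\tau_j=\tau(p_j,Q)$. Let $Q^{(k)}$ be $K-1$ times the equal-weight projection of the teachers other than $k$. By \eqref{eq:ES}, it suffices to prove the deterministic inequality
\begin{equation}\label{eq:loo}
\sum_k\big(Q^{(k)}(A)-Q(A)\big)^2\le CK .
\end{equation}
Define the averaging operators
\[
(Ba)(i)=\sum_j\frac{\tau_j(i)}{Q(i)}a_j,\qquad (B^*y)_j=\sum_i\tau_j(i)y(i).
\]
The $K\times K$ matrix $P=B^*B$ is symmetric, stochastic and positive semidefinite.

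\emph{Step 1: Energy bound.} Fix $k$. Put $Z_j=\sum_ip_j(i)^\alpha Q(i)^{1-\alpha}$, and define $Z_j^{(k)}$ in the same way from $Q^{(k)}$. Let $a_j=Z_j/Z_j^{(k)}$ for $j\ne k$, and $a_k=0$. Equation~\eqref{eq:fixed} reads $Q^\alpha=\sum_jp_j^\alpha/Z_j$, and similarly for $Q^{(k)}$. Hence
\[
Q^{(k)}=Q\,(Ba)^{1/\alpha},\qquad \big(B^*(Ba)^\kappa\big)_j=1/a_j\quad(j\ne k).
\]

Put $u=a-1$ and $\xi=Bu$. Write $(1+\xi)^\kappa-1=S\xi$, where $S\ge0$ is the secant slope, taken to be $\kappa$ where $\xi=0$. The matrix $T=B^*\diag(S)B$ is symmetric and positive semidefinite, and
\begin{equation}\label{eq:Tu}
(Tu)_j=-u_j/a_j\quad(j\ne k),\qquad (Tu)_k\ge-1 .
\end{equation}
Since $u_k=-1$ and $u^\top Tu\ge0$, we get $\sum_{j\ne k}u_j^2/a_j\le1$. It follows that $1/3\le a_j\le3$ for $j\ne k$, that $\|u\|_2\le2$, and that $-1\le\xi\le2$. In particular, $0\le T_{jl}\le CP_{jl}$ and $|(S-\kappa)\xi|\le C\xi^2\le CB(u^2)$.

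For $j\ne k$, equation~\eqref{eq:Tu} gives $u_j+(Tu)_j=u_j^2/a_j$. Therefore, coordinatewise,
\begin{equation}\label{eq:quad}
|(\Id+\kappa P)u|\le C(\Id+P)(u^2).
\end{equation}
This also holds at coordinate $k$, where the left side is at most $1+2\kappa$ and $u_k^2=1$.

\emph{Step 2: A bound in $\ell^s$ with $s<2$.} Write
\[
\Id+\kappa P=\Big(1+\frac\kappa2\Big)\Big(\Id+\frac{\kappa}{\kappa+2}(2P-\Id)\Big).
\]
The norm of $2P-\Id$ is at most $1$ on $\ell^2$ and at most $3$ on $\ell^1$. Choose $\vartheta\in(0,1)$ with $3^\vartheta\kappa<\kappa+2$, and put $s=2/(1+\vartheta)$. The Riesz--Thorin theorem and a Neumann series bound the norm of $(\Id+\kappa P)^{-1}$ on $\ell^s$ by $C$. The right side of \eqref{eq:quad} has $\ell^1$ norm at most $C$. So $\|u\|_s\le C$.

\emph{Step 3: Locality.} We use a cutoff argument of Caccioppoli type. For an integer $n\ge2$, join distinct teachers $j,l$ when $P_{jl}\ge1/n$. This graph has degree at most $n$ and does not depend on $k$. Suppose $\dist(j_0,k)\ge n$, and set $\chi_j=(1-\dist(j_0,j)/n)_+$. Then $\chi_k=0$, and \eqref{eq:Tu} gives
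\begin{align*}
\tfrac13u_{j_0}^2&\le-\sum_{j,l}T_{jl}\chi_j^2u_ju_l\\
&=-(\chi u)^\top T(\chi u)-\tfrac12\sum_{j,l}T_{jl}(\chi_j-\chi_l)^2u_ju_l\\
&\le C\sum_{j,l}P_{jl}(\chi_j-\chi_l)^2|u_ju_l| .
\end{align*}
Adjacent pairs contribute at most $4/n^2$ to the last sum. The matrix formed by the entries of $P$ below $1/n$ has norm at most $1/n$ from $\ell^1$ to $\ell^\infty$, and at most $1$ on $\ell^2$. By Riesz--Thorin and H\"older's inequality, the other pairs contribute at most $n^{-\vartheta}\|u\|_s^2$. Hence $u_{j_0}^2\le Cn^{-\vartheta}$. With Step 2, this yields
\begin{equation}\label{eq:far}
\sum_{j:\ \dist(j,k)\ge n}u_j^2\le\varepsilon_n:=Cn^{-\vartheta(2-s)/2}.
\end{equation}

\emph{Step 4: Almost orthogonality.} Let $U$ be the matrix whose $k$th column is the vector $u$ belonging to $k$. Let $U^{\circ2}$ be its entrywise square, and let $\|\cdot\|$ be the operator norm on $\ell^2$. Since $P$ is positive semidefinite, \eqref{eq:quad} gives $\|U\|\le C\|U^{\circ2}\|$.

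Split $U^{\circ2}$ according to whether $\dist(j,k)<n$. The near part has at most $n^n$ non-zero entries in each row and column, each at most $4$. The far part has column sums at most $\varepsilon_n$ by \eqref{eq:far}, and row sums at most $\|U\|^2$. By Schur's test, the squared norm of a non-negative matrix is at most its largest row sum times its largest column sum. Thus
\[
\|U\|\le C\big(4n^n+\sqrt{\varepsilon_n}\,\|U\|\big).
\]
Choose $n$, depending only on $\alpha$, so that $C\sqrt{\varepsilon_n}\le1/2$. Then $\|U\|\le C$.

Finally, $(1+\xi)^{1/\alpha}-1=\xi/\alpha+O(\xi^2)$ on $[-1,2]$, and $\langle Q,\xi^2\rangle=u^\top Pu\le4$. So
\[
\big|Q^{(k)}(A)-Q(A)-\alpha^{-1}(U^\top B^*1_A)_k\big|\le C .
\]
Since $\|B^*1_A\|_2^2\le K$, inequality~\eqref{eq:loo} follows.
\end{proof}

\section{Theoretical Landscape: What the Hypotheses Provide}

Identity~\eqref{eq:source} needs only uncorrelated errors, and it measures noise by the variance of token probabilities. Neither feature extends to any other order.

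\begin{proposition}[Necessity of the Modified Hypotheses]\label{prop:necessary}
Let $\alpha\ne1$ and $\beta=0$.
\begin{enumerate}
\item[(a)] For every even $K$ there are identically distributed, pairwise independent teachers with equal weights for which one token has $\Var q(i)=c>0$, regardless of $K$.
\item[(b)] With two independent teachers and two tokens, the ratio $\Var q(i)/\sum_kw_k^2\Var p_k(i)$ is unbounded.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use the tokens $0,1,\dots,2K-2$. Teacher $k$ is supported on $0$ and a random label $l_k\ge1$, with $p_k(0)/p_k(l_k)=K^{-\kappa}$. With probability $1/2$, choose $K$ distinct labels uniformly. Otherwise, match the teachers into pairs uniformly, and give the pairs uniformly chosen distinct labels.

Two given teachers share a label with probability $1/(2K-2)$. By symmetry among labels, their labels are independent and uniform. If $n$ labels are in use, the symmetric solution of \eqref{eq:fixed} has $q(0)/(1-q(0))=(n/K)^\kappa$. So $q(0)$ equals $1/2$ or $1/(1+2^\kappa)$, each with probability $1/2$.

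(b) Use the tokens $0,1$ and the weights $1-w,w$. The first teacher is concentrated on $0$. If $p_2(1)=x$ with $x/(1-x)=((2-w)/w)^\kappa$, then \eqref{eq:fixed} gives $q(1)=w/2$. As $w\to0$, $x$ tends to some $x_0\in\{0,1\}$, and $p_2(1)=x_0$ gives $q(1)=wx_0$. Let $p_2(1)$ be uniform on $\{x,x_0\}$. Then $\Var q(1)=w^2/16$, while $\Var p_2(1)\to0$.
\end{proof}

\begin{remark}[Geometric Pooling]\label{rem:geo}
The normalized geometric mean $q\propto\prod_kp_k^{w_k}$ of positive teachers is elementary by comparison. For independent teachers, \eqref{eq:logit} with $\alpha=1$ and \eqref{eq:ES} give
\[
\Var q(A)\le\tfrac1{32}\sum_kw_k^2\,\E\big[\osc\log(p_k/p_k')\big]^2 .
\]
No non-trivial bound in terms of the weights alone exists. Take two tokens, give one teacher log-odds $\pm L$ with equal probability, and make the others uniform. The variance tends to $1/4$ as $L\to\infty$.
\end{remark}

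\section{Design Principles}

First, the \emph{order} determines how far weights control influence. For $\alpha\ge1$, teachers of total weight $\delta$ can change the probability of any set of tokens, including unsafe ones, by at most $\delta$. For $\alpha\le1/2$, the change can exceed every fixed multiple of $\delta$.

Second, \emph{equal weighting} protects low orders. It gives the rate $1/K$, whereas unequal weights with the same value of $\sum_kw_k^2$ may not.

Third, \emph{pairwise diversity} is not enough for R\'enyi aggregation with $\alpha\ne1$. Teachers can pass every pairwise test of independence and still give no decay in variance.

\section{Comparison to Linear Aggregation}

Table~\ref{tab:comparison} lists the worst-case variance of an event probability for independent teachers with $\sum_kw_k^2\le S$. The first row is the consequence of \eqref{eq:source}. The others follow from Theorems~\ref{thm:main}, \ref{thm:entropic} and~\ref{thm:equal} and Remark~\ref{rem:geo}.

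\begin{table*}[t]
\centering
\caption{Worst-Case Variance of Linear and Non-Linear Aggregation (Asymptotics as $S\to0$)}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Operator & Weights with $\sum_kw_k^2\le S$ & $K$ equal weights\\
\midrule
Linear mixture~\cite{source} & $S/4$ & $1/(4K)$\\
R\'enyi projection, $\alpha>1$ & $S/4$ & $1/(4K)$\\
R\'enyi projection, $1/2<\alpha<1$ & $\sim S/(4(2\alpha-1)^2)$ & $\asymp1/K$\\
R\'enyi projection, $\alpha=1/2$ & $\sim S\,\psi(S)^2/16$ & $\asymp1/K$\\
R\'enyi projection, $\alpha<1/2$ & $\asymp S^{1-1/r(\alpha)}$ & $\asymp1/K$\\
Entropy penalty, $\beta>0$, $\alpha\ge1/2$ & $O(S)$ & $O(1/K)$\\
Geometric pooling & $1/4$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Conclusion}

For independent teachers, the variance law of linear aggregation extends with the same constant to every R\'enyi order $\alpha\ge1$. It holds with a larger sharp constant for $1/2<\alpha<1$, acquires a logarithmic factor at $\alpha=1/2$, and changes exponent below that order. None of the bounds depends on the vocabulary. This settles the question of~\cite{source} for R\'enyi projections and gives upper bounds for their entropic regularizations. The leading constant for $\alpha<1/2$ and the sharp law for $\beta>0$ remain open.

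\end{document}
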